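\documentclass[reprint,amsmath,amssymb,aps]{revtex4-1}

\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=cyan}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An elementary derivation of the unbiased measure over matrix product states}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Random matrix product states are usually generated from independent Haar unitaries. Leontica and Green showed that, for open boundary conditions, weighting this ensemble by powers of the determinants of the right environments turns it into the Fubini-Study measure. We give a short probabilistic proof of this relation, in which the weight is found without gauge fixing, tangent vectors or Jacobians. The infidelity between a random state and a fixed one is a sum over the unused columns of the unitaries, and the probability that it is small reduces to the volume of a simplex. Each unused column supplies one determinant. The argument also gives the normalization constant and the exponents at the edges of the chain, and it extends to tree tensor networks built from independent Haar isometries.
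\end{abstract}

\maketitle

\textit{Introduction}---Matrix product states (MPS) are the standard description of weakly entangled quantum chains \cite{White1992,Schollwock2011}. Their typical properties are most often studied in the ensemble of random matrix product states (RMPS), where each local tensor is cut out of an independent Haar unitary \cite{Garnerone2010,Haferkamp2021,Lami2025}. A second notion of randomness comes from geometry, since the MPS manifold inherits a Fubini-Study (FS) volume from the space of all states.

Leontica and Green \cite{Leontica2025} discovered how the two are related. For an open chain in left-canonical form, with local dimension $d$ and bond dimension $D$, their result is
\begin{equation}
\label{eq:LG}
    d\mu_{FS}\propto d\mu_{RMPS}\prod_i|\Gamma_i|^{D(d-1)},
\end{equation}
where $|\Gamma_i|$ is the determinant of the right environment at bond $i$, and the exponent is written for the bulk of the chain. They fix the gauge with an exponential chart \cite{Wouters2013}, find the Jacobian of the Haar measure in this chart by random matrix methods, and compare its value at the origin with the Gram determinant of the MPS tangent vectors \cite{Haegeman2013}. The same weights appear in the computation of the degree of tensor train varieties by Rosana and Schmidt \cite{Rosana2026}, which builds on Ref.~\cite{Breiding2024}. There the coarea formula is applied to a sequence of auxiliary varieties, and each step requires a normal Jacobian and the volume of a gauge orbit. Both derivations differentiate the map from tensors to states, so both have to separate physical directions from gauge directions.

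Here we avoid this map's derivative altogether by asking how likely an RMPS is to land near a given state. The answer follows from a telescoping sum of projectors, the monotonicity of eigenvalues and the volume of a simplex. It also explains the exponent in Eq.~\eqref{eq:LG}, which counts the columns of a $dD\times dD$ unitary that the tensor does not use. We prove the relation for open chains with site-dependent dimensions, including its constant, and then for trees, a case left open in Ref.~\cite{Leontica2025}.

The individual tools are well known. The decomposition into kept and discarded spaces underlies MPS truncation bounds \cite{Verstraete2006} and is developed systematically in Ref.~\cite{Gleis2022}. The distribution of the components of a random unit vector is classical \cite{Wootters1990}, as is the comparison of two measures through small balls and Fubini's theorem \cite{Mattila1995}. Our contribution is to combine them into a proof of Eq.~\eqref{eq:LG}.

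\textit{Matrix product states}---Consider an open chain with local dimensions $d_1,\dots,d_N$ and bond dimensions $D_0,\dots,D_N$, where $D_0=D_N=1$. States are unit vectors up to a phase. We assume only that left-canonical tensors of these sizes exist, that is,
\begin{equation}
\label{eq:dims}
    m_i=d_iD_{i-1}\geq D_i .
\end{equation}
The tensor $A^{[i]}:\mathbb{C}^{D_i}\to\mathbb{C}^{D_{i-1}}\otimes\mathbb{C}^{d_i}$ consists of the first $D_i$ columns of an $m_i\times m_i$ unitary $U^{[i]}$. The other $q_i=m_i-D_i$ columns are unused. Contracting the first $i$ tensors gives the isometries
\begin{equation}
\label{eq:L}
    L_0=1,\qquad L_i=(L_{i-1}\otimes I)A^{[i]},
\end{equation}
and the single column of $L_N$ is the MPS. The probability measure $\mu_{RMPS}$ is its distribution when the $U^{[i]}$ are independent and Haar distributed.

The right environments are defined by $\Gamma_N=1$ and $\Gamma_{i-1}=\sum_sA^{[i]}_s\Gamma_iA_s^{[i]\dagger}$, with $s$ the physical index. The reduced density matrix of the first $i$ sites is then $\rho_i=L_i\Gamma_iL_i^\dagger$, so $\rho_i$ and $\Gamma_i$ have the same nonzero eigenvalues.

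Let $r_i\leq D_i$ be the largest rank that $\Gamma_i$ can have. An RMPS attains all these ranks almost surely, because the minors of $\Gamma_i$ are real-analytic functions on a connected group. The MPS manifold $\M$ is the set of states with Schmidt ranks $r_1,\dots,r_N$. On $\M$ we denote the nonzero eigenvalues of $\rho_i$ by $\lambda_{i1}\geq\dots\geq\lambda_{ir_i}$, and write
\begin{equation}
    |\Gamma_i|=\prod_{\alpha=1}^{r_i}\lambda_{i\alpha},\qquad W=\prod_{i=1}^N|\Gamma_i|^{q_i}.
\end{equation}
If $D_{i-1}\leq d_iD_i$ for all $i$, as is usually assumed, then $r_i=D_i$ and $|\Gamma_i|$ is the ordinary determinant.

The set $\M$ is a smooth embedded submanifold of the space of states \cite{Holtz2012,Haegeman2014}, and $\mu_{FS}$ is by definition its volume in the metric $ds^2=\|d\Psi\|^2-|\langle\Psi|d\Psi\rangle|^2$. For completeness, the Supplementary Material verifies these standard facts about smoothness and ranks.

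\textit{MPS Measure}---Fix a state $\Psi\in\M$ and draw an RMPS $\Phi$. In what follows, $\rho_i$ and $\lambda_{i\alpha}$ belong to $\Psi$, while $U^{[i]}$ and $L_i$ belong to $\Phi$. We will find the probability of the small ball $B_\delta(\Psi)\subset\M$ on which the infidelity
\begin{equation}
    \epsilon=1-|\langle\Phi|\Psi\rangle|^2
\end{equation}
is at most $\delta$.

We first write $\epsilon$ as a sum. The columns of $U^{[i]}$ define orthonormal vectors and projectors on the first $i$ sites,
\begin{equation}
\label{eq:u}
    \ket{u_{ik}}=(L_{i-1}\otimes I)U^{[i]}\ket{k},\quad
    P_{ik}=\sum_{l\leq k}\ket{u_{il}}\bra{u_{il}}.
\end{equation}
Note that $P_{i,m_i}=L_{i-1}L_{i-1}^\dagger\otimes I$ and $P_{i,D_i}=L_iL_i^\dagger$. If we go through the sites from left to right, lowering $k$ from $m_i$ to $D_i$ at each one, the projectors $P_{ik}\otimes I$ on the full chain therefore decrease from $I$ to $\ket{\Phi}\bra{\Phi}$. Adding up the decrements and taking the expectation value in $\Psi$ gives one term for every unused column,
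\begin{equation}
\label{eq:sum}
    \epsilon=\sum_{i=1}^N\ \sum_{k=D_i+1}^{m_i}\bra{u_{ik}}\rho_i\ket{u_{ik}}.
\end{equation}

Next we examine one term. Reveal the unitaries from left to right, each from its last column to its first. Given the columns revealed before $(i,k)$, the projector $P=P_{ik}$ is known, and by Haar invariance $u_{ik}$ is a uniform unit vector in its $k$-dimensional range. The operator $P\rho_iP$ has rank at most $r_i<k$. Let $p_1\geq\dots\geq p_{r_i}$ be its largest eigenvalues, and choose corresponding orthonormal eigenvectors $e_\alpha$ in the range of $P$, as measurable functions of the earlier columns. Then
\begin{equation}
\label{eq:term}
    \bra{u_{ik}}\rho_i\ket{u_{ik}}=\sum_{\alpha=1}^{r_i}p_\alpha w_{ik\alpha},\quad
    w_{ik\alpha}=|\langle e_\alpha|u_{ik}\rangle|^2 .
\end{equation}
The spectrum of $P\rho_iP$ is that of $\rho_i^{1/2}P\rho_i^{1/2}$. The difference $\rho_i-\rho_i^{1/2}P\rho_i^{1/2}$ is positive semidefinite, and its trace $1-\bra{\Psi}P\otimes I\ket{\Psi}$ is at most $\epsilon$ because $P\otimes I\geq\ket{\Phi}\bra{\Phi}$. It therefore lies between $0$ and $\epsilon I$, and monotonicity of eigenvalues gives
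\begin{equation}
\label{eq:weyl}
    \lambda_{i\alpha}-\epsilon\leq p_\alpha\leq\lambda_{i\alpha}.
\end{equation}

The squared moduli of the components of a uniform unit vector in $\mathbb{C}^k$ are uniform on the probability simplex. Indeed, normalizing a Gaussian vector exhibits them as independent exponential variables divided by their sum. The first $r_i$ of them, which are our $w_{ik\alpha}$, thus have the conditional density
\begin{equation}
    \frac{(k-1)!}{(k-1-r_i)!}\Big(1-\sum_\alpha w_{ik\alpha}\Big)^{k-1-r_i}
\end{equation}
on the region where they are nonnegative with sum at most one. This depends neither on the earlier columns nor on $\Psi$, so the joint density of all the $w_{ik\alpha}$ is the product of these expressions. It is a fixed density on $[0,\infty)^n$, continuous at the origin with value $c$, where
\begin{equation}
\label{eq:nc}
    n=\sum_{i=1}^Nq_ir_i,\quad
    c=\prod_{i=1}^N\prod_{k=D_i+1}^{m_i}\frac{(k-1)!}{(k-1-r_i)!}.
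\end{equation}

For $\delta<\min\lambda_{i\alpha}$, Eqs.~\eqref{eq:sum}--\eqref{eq:weyl} trap the event $\epsilon\leq\delta$ between two simplices:
\begin{equation}
\begin{split}
    \sum_{i,k,\alpha}\lambda_{i\alpha}w_{ik\alpha}\leq\delta\
    &\Longrightarrow\ \epsilon\leq\delta\\
    &\Longrightarrow\ \sum_{i,k,\alpha}(\lambda_{i\alpha}-\delta)w_{ik\alpha}\leq\delta .
\end{split}
\end{equation}
A simplex $\sum_ja_jw_j\leq\delta$ in $[0,\infty)^n$ has volume $\delta^n/(n!\prod_ja_j)$. Each $\lambda_{i\alpha}$ occurs once per unused column at site $i$, so the product of the coefficients is $W(\Psi)$ for the inner simplex and tends to $W(\Psi)$ for the outer one. Both shrink to the origin as $\delta\to0$, and hence
\begin{equation}
\label{eq:ball}
    \mu_{RMPS}\big(B_\delta(\Psi)\big)=\frac{c\,\delta^n}{n!\,W(\Psi)}\big(1+o(1)\big).
\end{equation}
The error is uniform on compact subsets of $\M$, where the $\lambda_{i\alpha}$ are bounded away from zero.

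It remains to compare with $\mu_{FS}$, for which small balls all have the same volume to leading order. Let $b$ be the real dimension of $\M$ and $v_b$ the volume of the unit ball in $\mathbb{R}^b$. The infidelity is the squared sine of the FS distance, and a smooth submanifold is Euclidean at small scales, so $\mu_{FS}(B_\delta(\Phi))=v_b\delta^{b/2}(1+o(1))$, again uniformly on compact sets. For a continuous $f\geq0$ of compact support in $\M$, integrate $f(\Psi)\,d\mu_{FS}(\Psi)\,d\mu_{RMPS}(\Phi)$ over the pairs with $\epsilon\leq\delta$. When $\delta$ is small, only pairs in a fixed compact set contribute. Integrating first over $\Phi$, or first over $\Psi$, gives the two sides of
\begin{equation}
\begin{split}
    \frac{c\,\delta^n}{n!}&\Big(\int\frac{f}{W}\,d\mu_{FS}+o(1)\Big)\\
    &=v_b\,\delta^{b/2}\Big(\int f\,d\mu_{RMPS}+o(1)\Big).
\end{split}
\end{equation}
Any $f$ with $\int f\,d\mu_{RMPS}>0$ makes both integrals positive, which forces $b=2n$ and $v_b=\pi^n/n!$. Letting $\delta\to0$ for arbitrary $f$ now identifies the two measures.

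We have proved the main result: \emph{for every open chain whose dimensions satisfy Eq.~\eqref{eq:dims}, the two measures on $\M$ obey}
\begin{equation}
\label{eq:main}
    d\mu_{FS}=\frac{\pi^n}{c}\,d\mu_{RMPS}\prod_{i=1}^N|\Gamma_i|^{m_i-D_i},
\end{equation}
\emph{where $n$ and $c$ are given by Eq.~\eqref{eq:nc} and $|\Gamma_i|$ is the product of the nonzero eigenvalues of $\Gamma_i$.}

This contains Eq.~\eqref{eq:LG} under either of the following treatments of the edges. If $d_i=d$ and the bonds taper as $D_i=\min(d^i,D,d^{N-i})$, every $|\Gamma_i|$ is an ordinary determinant. Its exponent is $D(d-1)$ wherever $D_{i-1}=D_i=D$, and $dD_{i-1}-D_i$ near the ends. If instead all unitaries have size $dD$, the open left index counts as part of the first site, so that $d_1=dD$ and $D_1=\dots=D_{N-1}=D$. The exponent is then $D(d-1)$ on every bond, the factor $|\Gamma_N|=1$ plays no role, and the zero eigenvalues forced by the right edge are omitted.

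\textit{Properties}---The constant in Eq.~\eqref{eq:main} allows an independent check. For two qutrits with $D_1=2$, we have $q_1=1$, $n=7$ and $c=240$. The environment $\Gamma_1$ is the qubit marginal of a uniform state in $\mathbb{C}^2\otimes\mathbb{C}^3$, whose mean purity is $5/7$, so $|\Gamma_1|=(1-\Tr\Gamma_1^2)/2$ has mean $1/7$. The total volume is therefore $\pi^7/1680=3\pi^7/7!$. This is three times the volume of $\mathbb{CP}^7$, as it should be for the cubic hypersurface of singular $3\times3$ matrices.

The edge exponents also locate the source of the left-right asymmetry observed in Ref.~\cite{Leontica2025}. Suppose that $D_{i-1}\leq d_iD_i$ for all $i$, so that a right-canonical ensemble $\mu'_{RMPS}$ exists on the same manifold. Applying Eq.~\eqref{eq:main} in both directions gives
\begin{equation}
    \frac{d\mu_{RMPS}}{d\mu'_{RMPS}}\propto\prod_{i=1}^{N-1}|\Gamma_i|^{d_{i+1}D_{i+1}-d_iD_{i-1}}.
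\end{equation}
The exponents vanish in a uniform bulk, so the two ensembles differ only by weights attached to the ends. If all bonds have dimension $D$ and both boundary indices are left open, so that $d_1=d_N=dD$, the ensembles coincide. An equivalence of this kind for uniform bond dimension was obtained by Weingarten calculus in Ref.~\cite{Zhang2026}.

\textit{Tree tensor networks}---The proof carries over to any finite rooted tree. Number the vertices so that children precede their parents. Vertex $i$ has a physical leg of dimension $d_i\geq1$ and a bond of dimension $D_i$ to its parent, with $D_N=1$ at the root. Replace Eq.~\eqref{eq:dims} by $m_i=d_i\prod_jD_j\geq D_i$, and replace $L_{i-1}$ in Eqs.~\eqref{eq:L} and \eqref{eq:u} by $\bigotimes_jL_j$, where $j$ runs over the children of $i$. The $U^{[i]}$ are again independent Haar unitaries. Let $\rho_i$ be the reduced density matrix of the subtree rooted at $i$, and define $r_i$, $\M$ and $|\Gamma_i|$ from it as before. Then \emph{Eq.~\eqref{eq:main} holds unchanged.}

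To see this, note that the projectors $\Pi_j=L_jL_j^\dagger\otimes I$ commute, since any two either act on disjoint subtrees or have nested ranges. Let $Q_i$ be the product of those $\Pi_j$ for which $j<i$ lies outside the subtree of $i$. It is a projector acting outside that subtree, and it is known before $U^{[i]}$ is revealed. We have
\begin{equation}
    P_{i,m_i}\otimes Q_i=\prod_{j<i}\Pi_j,\qquad
    P_{i,D_i}\otimes Q_i=\prod_{j\leq i}\Pi_j,
\end{equation}
so the projectors $P_{ik}\otimes Q_i$ decrease from $I$ to $\ket{\Phi}\bra{\Phi}$. Equations~\eqref{eq:sum} and \eqref{eq:term} follow with $\rho_i$ replaced by the unnormalized reduced density matrix $\sigma_i$ of $(I\otimes Q_i)\ket{\Psi}$. Since $0\leq\sigma_i\leq\rho_i$, its rank is at most $r_i$. Moreover, $\rho_i-\sigma_i^{1/2}P\sigma_i^{1/2}$ is positive semidefinite with trace $1-\bra{\Psi}P\otimes Q_i\ket{\Psi}\leq\epsilon$. This gives Eq.~\eqref{eq:weyl}, and the remaining steps do not refer to the shape of the network.

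\textit{Discussion}---The bias of the RMPS ensemble comes from the directions it discards. To produce a state near $\Psi$, every unused column must be almost orthogonal to the Schmidt vectors of $\Psi$ at its bond. A Schmidt vector of weight $\lambda$ tolerates a squared overlap of order $\delta/\lambda$, so states with small Schmidt weights are easier to hit. Multiplying these tolerances gives a factor $1/|\Gamma_i|$ per column, which is the factor that the unbiased measure removes.

Because the argument never recovers the tensors from the state, it applies equally when a bond is larger than the Schmidt rank it carries. It does rely on the absence of loops, which ensures that cutting a single bond splits the system in two. We make no claim about networks with loops, such as PEPS or MERA.

\onecolumngrid

\section*{Supplementary Material: standard facts about the manifold}

This section verifies two background facts \cite{Holtz2012,Haegeman2014,Uschmajew2013}. The first is presupposed by the definition of $\mu_{FS}$. The second serves only to identify $|\Gamma_i|$ with an ordinary determinant for the usual bond dimensions.

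\subsection*{Smoothness}

Let $\mathcal{F}$ be the set of sequences of subspaces $S_i\subset S_{i-1}\otimes\mathbb{C}^{d_i}$ with $S_0=\mathbb{C}$ and $\dim S_i=r_i$. For a tree, $S_{i-1}$ stands for the tensor product of the $S_j$ over the children of $i$. Choosing the subspaces in turn exhibits $\mathcal{F}$ as an iterated Grassmann bundle, and so as a connected smooth submanifold of a product of Grassmannians. Let $h$ be the smooth map sending a sequence to the state that spans the line $S_N$.

The state $h(S)$ satisfies $\supp\rho_i\subset S_i$ for all $i$, and it lies in $\M$ exactly when all these inclusions are equalities. This condition defines an open subset $\mathcal{F}^\circ\subset\mathcal{F}$. Conversely, every state satisfies $\supp\rho_i\subset\supp\rho_{i-1}\otimes\mathbb{C}^{d_i}$, with the same convention for trees, so $h(\mathcal{F}^\circ)=\M$. For all states in a neighborhood of $\M$, the $r_i$ largest eigenvalues of $\rho_i$ are separated from the rest, and their spectral subspace depends smoothly on the state. These subspaces give a smooth left inverse of $h$ on $\mathcal{F}^\circ$. Hence $h$ restricted to $\mathcal{F}^\circ$ is an injective immersion with continuous inverse, and $\M$ is an embedded submanifold.

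\subsection*{Schmidt ranks of a chain}

The range of $\Gamma_{i-1}$ is the sum over $s$ of the images of $\supp\Gamma_i$ under $A^{[i]}_s$. Since $\Gamma_i$ is independent of $A^{[i]}$, the restriction of $A^{[i]}$ to $\supp\Gamma_i$ is a Haar isometry. It is distributed as $G(G^\dagger G)^{-1/2}$, where $G$ is an $m_i\times r_i$ complex Gaussian matrix. The invertible factor on the right does not change the images, so the range of $\Gamma_{i-1}$ is distributed as the span of $d_ir_i$ independent Gaussian vectors in $\mathbb{C}^{D_{i-1}}$. Therefore
\begin{equation}
    r_N=1,\qquad r_{i-1}=\min(D_{i-1},d_ir_i).
\end{equation}
In particular, if $D_{i-1}\leq d_iD_i$ for all $i$, then $r_i=D_i$ for all $i$.

\end{document}
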